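# On the Exact High-SNR Secure Sum Capacity of the 2-user Z Interference Channel with Fixed Gains and Unidirectional Transmitter Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, the real symmetric Gaussian Z interference channel (Z-IC) with a one-way cooperative link of rate $C_G$ is studied under weak secrecy and average power constraints. The channel gains are fixed and the power tends to infinity. Mohapatra, Murthy and Lee determined the secure sum capacity of this channel to within 2 bits for weak/moderate interference. Here, it is determined to within $o(1)$ for every fixed ratio INR/SNR, whenever $C_G/(\frac12\log\mathrm{SNR})$ has a limit below one. The dominant face of the secrecy capacity region is obtained to the same accuracy away from its two ends, and the entire region is obtained when $C_G=0$. The outer bound follows from a dimension-free entropy inequality that tracks Fisher information matrices across all power levels. For fixed $C_G$ and INR < SNR, the earlier scheme is found to be strictly suboptimal in the limit, but no code can improve its sum rate by more than 0.093 bit. The earlier outer bound is loose by up to one bit.

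## I. Introduction

A transmitter that must hide its message from a neighboring receiver can be helped in two ways: its signal can be canceled at that receiver, or it can be jammed. Mohapatra, Murthy and Lee [1] combined the two for the Z-IC with a rate-limited cooperative link. For weak/moderate interference, they showed that secrecy costs no generalized degrees of freedom (GDOF), and that their scheme is within 2 bits of the secure sum capacity.

Two bits per real channel use correspond to 12 dB at high SNR. Hence, two questions remain: (a) how much of this gap can be recovered by better coding, and (b) what does secrecy cost once constant terms are counted?

This paper answers these questions for a fixed channel as the power grows. In this regime the data, the interference and the jamming signal have comparable powers. A sharp outer bound must therefore account for every way in which a code can divide the signal dimensions and the power levels among them.

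### A. Prior work

The non-cooperative Z-IC with secrecy constraints is studied in [3], and related bounds appear in [5], [6]. For the cooperative model, write $a=\mathrm{INR}/\mathrm{SNR}$. When $a\le1$, the sum rate bound of [2, Theorem 5], which is used in [1], is

$$R_1+R_2\le\log(1+\mathrm{SNR})-\tfrac12\log(1+\mathrm{INR})+C_G=\tfrac12\log\frac{\mathrm{SNR}}a+C_G+o(1).\tag{1}$$

These works do not determine the constant term of the secure sum capacity for $a<1$, even when $C_G=0$.

The ingredients of the achievable scheme below are known. Artificial noise is used in [4], cooperative precoding in [1], and lattice jamming in [7], [8]. Time division with power control is a central idea for the Z-IC without secrecy [9]. Lattice codes can outperform Gaussian codes [7], [8], and Gaussian optimality can fail for related entropy expressions [10]. Thus, the outer bound cannot assume any structure of the inputs.

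The outer bound borrows two ideas. The first, from Hochman's inverse theorem [11], is that a sum whose entropy grows little looks like a subspace at most scales. The second is the Hermite projection argument of Brown, used by Barron [12]. The estimates needed here must be uniform in the block length, and are proved directly.

### B. Contributions

Throughout, $a>0$ is fixed and $\mathrm{SNR}\to\infty$.

1. The secure sum capacity is determined to within $o(1)$ whenever $C_G/(\frac12\log\mathrm{SNR})\to\gamma<1$ (Theorem 3). For fixed $C_G$, it equals $\frac12\log(\kappa\,\mathrm{SNR})+C_G+o(1)$, where

$$\kappa=\begin{cases}\dfrac{1+a(2\sqrt{1-a}-1)^2}{4a(1-a)},&0<a\le\frac12,\\[2mm]1+(1-\sqrt a)^2,&\frac12\le a\le1,\\[1mm]1,&a\ge1.\end{cases}\tag{2}$$

2. The largest $R_2$ compatible with a given $R_1$ is determined to within $o(1)$ whenever $R_1-C_G$ and $\frac12\log\mathrm{SNR}-R_1$ both tend to infinity (Theorem 4). For $C_G=0$, the whole region is determined to within $o(1)$ (Theorem 5).

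3. For $a<1$ and fixed $C_G$, the limiting distances of the inner bound of [1] and of (1) from the secure sum capacity are computed exactly (Corollary 1).

The main new tool is the outer bound in Theorem 2, which holds for all values of $C_G$.

*Notation:* Logarithms are natural, and rates are in nats unless bits are specified. Also, $\log^+=\max\{\log,0\}$, $\bar\lambda=1-\lambda$, and $H_b$ is the binary entropy. The symbol $\preceq$ denotes the positive semidefinite order. The vector $G_K$ is centered Gaussian with covariance $K$, independent of everything else. A scalar $t$ in place of a covariance stands for $t\mathbf I$.

*Organization:* The model is described in Sec. II. Secs. III and IV give the inner and outer bounds, and Sec. V combines them. Numerical values and conclusions are given in Secs. VI and VII. The proofs are collected in the Appendix.

## II. System Model

The Gaussian model of [1] is considered, with $h_d=1$ without loss of generality. Let $a=h_c^2>0$, so that $\mathrm{SNR}=P$ and $\mathrm{INR}=aP$, and put $L=\log P$. Over a block of length $n$, let $X$ be the input of transmitter 1, and let $S$ be $h_c$ times the input of transmitter 2. After scaling the second output,

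$$Y_1=X+S+Z_1,\qquad Y_2=S+\sqrt a\,Z_2,$$

where $Z_1,Z_2$ are standard Gaussian. The power constraints are averaged over the block:

$$E|X|^2\le nP,\qquad E|S|^2\le naP.$$

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. From $W_2$ and private randomness, transmitter 2 generates $S$ and a cooperative signal $V$ taking at most $e^{nC_G}$ values. Transmitter 1 generates $X$ from $(W_1,V)$ and its own private randomness. The achievable scheme uses the link causally, as required in [1]. The outer bound holds even if $V$ is known in advance.

A rate pair is achievable if both error probabilities and $\frac1nI(W_2;Y_1)$ tend to zero. The secrecy capacity region is the closure of the set of achievable pairs, and $C_{\rm sum}$ is its largest sum rate. The rate $C_G$ may depend on $P$.

The results are stated in terms of

$$\chi(y)=\begin{cases}\frac12\log\frac1{4y(1-y)},&0<y\le\frac12,\\0,&y\ge\frac12,\end{cases}\qquad\mu=\begin{cases}2\sqrt{1-a},&a\le\frac12,\\1/\sqrt a,&\frac12\le a\le1,\\1,&a\ge1,\end{cases}$$

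and

$$F(\tau)=\chi(a)+\min_{0\le r\le1}\left\{\tfrac12\log(1+ar^2)+\tau\log\frac{\mu}{1+r}\right\},\qquad0\le\tau\le1.\tag{3}$$

With $b=\min\{a,1\}$, one has $\chi(a)+\log\mu=\frac12\log\frac1b$.

The function $F$ is concave and $(\log2)$-Lipschitz. By differentiation, the minimizer $r(\tau)$ in (3) is the smaller of 1 and the nonnegative root of

$$ar(1+r)=\tau(1+ar^2).\tag{4}$$

It is continuous in $\tau$, and equals 1 exactly when $\tau\ge2a/(1+a)$. Choosing $r=\mu-1$ in (3) shows that $F$ is maximized at

$$\tau^*=\frac{a\mu(\mu-1)}{1+a(\mu-1)^2},\qquad F(\tau^*)=\chi(a)+\tfrac12\log\big(1+a(\mu-1)^2\big)=\tfrac12\log\kappa.\tag{5}$$

## III. Gaussian Z-IC: Achievable Scheme

The block is divided into two phases. The first has relative length $1-\tau$ and uses the cooperative precoding of [1], with transmitter 2 spending a negligible part of its energy. In the second phase, transmitter 2 spends the rest of its energy while transmitter 1 jams. When $a>1$, the two signals of this phase lie on a common lattice, and transmitter 1 sends data below the lattice spacing.

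Define

$$\rho_P(\tau)=\frac{1-\tau}2\log\frac{P(1+ar(\tau)^2)}{1+(1-2a)^+}+\frac\tau2\left[\log^+a+\log^+\frac{\tau(1+a)}{2a}\right].$$

This function is continuous, and equals $(1-\tau)L/2+O(1)$ uniformly in $\tau$.

**Theorem 1.** *Fix $a>0$ and let $P\to\infty$. Let $\tau\in[0,1]$ depend on $P$ arbitrarily, and suppose that either $C_G=0$ or $(1-\tau)L/2-C_G\to\infty$. Then there are achievable pairs with*

$$R_1=\rho_P(\tau)+o(1),\qquad R_1+R_2=L/2+C_G+F(\tau)+o(1).$$

*Proof:* See Appendix A.

*Remark:* The convex closure in [1, Corollary 1] combines schemes that each meet the power constraints. Here, energy is moved between the phases. This accounts for the whole gain in sum rate.

## IV. Gaussian Z-IC: Outer Bound

**Theorem 2.** *For each $a>0$ there is a constant $c_a$ such that, for all sufficiently large $P$ and all $C_G\ge0$, every achievable pair satisfies*

$$R_1+R_2\le\frac L2+C_G+F\Big(\big(1-2R_1/L\big)^+\Big)+c_aL^{-1/6}.$$

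*Proof:* See Appendices B and C.

*Remarks:*

1. The proof shows that any code can be charged as if it used two phases. Given $W_1$ and $V$, the signal $X+S$ is viewed through Gaussian noise of variance $T$. For most levels $T$ between 1 and $P$, it is spread out in some number $d$ of directions and sharply resolved in the remaining ones.
2. The levels below $T$ cost $\log\mu$ for each resolved direction, and the levels above $T$ cost $\log(1+r)$ for each spread direction. The average of $d/n$ over the levels is determined by $R_1$, and plays the role of $\tau$.
3. The spread directions may change from one level to another. Below $T$, this is handled by working with sums of ordered eigenvalues. Above $T$, the noise covariance is made to evolve along the spread directions.

## V. High-SNR Secrecy Capacity Characterization

### A. Secure sum capacity

**Theorem 3.** *Fix $a>0$. If $P\to\infty$ and $2C_G/L\to\gamma\in[0,1)$, then*

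$$C_{\rm sum}=L/2+C_G+F\big(\min\{\tau^*,1-\gamma\}\big)+o(1).$$

*Proof:* See Appendix D.

**Corollary 1.** *Fix $0<a<1$ and $C_G\ge0$. As $P\to\infty$, the best sum rate of [1, Corollary 1] falls short of $C_{\rm sum}$ by*

$$\tfrac12\log\big(1+a(\mu-1)^2\big)+o(1).$$

*The limit is positive and less than 0.093 bit. The outer bound (1) exceeds $C_{\rm sum}$ by*

$$\log\mu-\tfrac12\log\big(1+a(\mu-1)^2\big)+o(1),$$

*and this limit tends to one bit as $a\to0$.*

*Proof:* See Appendix D.

### B. Secrecy capacity region

**Theorem 4.** *Fix $a>0$. If $L/2-R_1\to\infty$ and $R_1-C_G\to\infty$ as $P\to\infty$, then the largest $R_2$ achievable together with $R_1$ is*

$$L/2-R_1+C_G+F(1-2R_1/L)+o(1).$$

*Proof:* See Appendix D.

**Theorem 5.** *Fix $a>0$ and let $C_G=0$. With $x=L/2-R_1$, define*

$$\mathcal G_P(R_1)=x+F(2x/L)-\chi\big(1-(1-a)e^{-2x}\big)-\chi\Big(\frac{ae^{2R_1}}{1+a}\Big)-\big(\tfrac12\log a-R_1\big)^+.$$

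*As $P\to\infty$, the Hausdorff distance between the secrecy capacity region and*

$$\{(R_1,R_2):0\le R_1\le L/2,\ 0\le R_2\le\mathcal G_P(R_1)\}$$

*tends to zero.*

*Proof:* See Appendix E.

*Remark:* The last three terms of $\mathcal G_P$ vanish outside bounded neighborhoods of the two ends of the boundary.

## VI. Numerical Results and Discussion

Table I lists the limit of the sum rate minus $L/2+C_G$, in bits, for fixed $C_G$. The column without secrecy applies to $C_G=0$. It uses the known sum capacity $\frac12\log(1+P)+\frac12\log(1+\frac P{1+aP})$ for $a\le1$ [13].

**Table I. Constant terms of the sum rate, and the optimal length of the jamming phase**

| $a$ | Scheme of [1] | Secure sum capacity | Outer bound (1) | Without secrecy | $\tau^*$ |
|---|---|---|---|---|---|
| 0.01 | 2.329 | **2.336** | 3.322 | 3.329 | 0.020 |
| 0.10 | 0.737 | **0.793** | 1.661 | 1.730 | 0.158 |
| 0.25 | 0.208 | **0.298** | 1.000 | 1.161 | 0.280 |
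| 0.50 | 0 | **0.059** | 0.500 | 0.792 | 0.270 |
| 0.75 | 0 | **0.013** | 0.208 | 0.611 | 0.132 |

The row $a=0.25$ has the gains of the weak interference example in [1]. In every row, most of the earlier gap is due to the outer bound.

Secrecy is free in the deterministic model for weak/moderate interference [1], but not in the Gaussian model. When $C_G=0$, its limiting cost is half a bit at $a=1$, and tends to one bit as $a\to0$.

## VII. Conclusions

For fixed gains and $\gamma<1$, the secure sum capacity of the Gaussian Z-IC with unidirectional cooperation was determined up to a term that vanishes at high SNR. Two phases with power control are asymptotically optimal. The same holds along the dominant face, and the entire region was obtained without cooperation.

The results are asymptotic, and the error term in Theorem 2 decays too slowly to be numerically useful at moderate SNR. For $C_G>0$, the parts of the boundary with $R_1\le C_G+O(1)$ or $R_1\ge L/2-O(1)$ are not characterized here.

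## Appendix

### A. Proof of Theorem 1

Two known inner bounds are used. The first is [1, Corollary 1], which is needed only when $a\le1$ or $q=0$. Let $w,j,q,u$ be the data, jamming, non-cooperative and cooperative powers, measured at receiver 1. Thus, $X$ has power $w+j+u$ and $S$ has power $q+u$. With a link of rate $C'$, the following rates are achievable:

$$\begin{aligned}R_1&=\tfrac12\log\Big(1+\frac w{1+j+q}\Big),\\R_2&=\min\Big\{\tfrac12\log\Big(1+\frac{q+u}a\Big),\ \tfrac12\log\Big(1+\frac qa\Big)+C'\Big\}-\tfrac12\log\Big(1+\frac q{1+j}\Big).\end{aligned}\tag{6}$$

The second is the inner bound of [4], applied to $k$ channel uses. If $S$ is independent of $(W,X)$ and the power constraints hold, then

$$kR_1=I(W;Y_1),\qquad kR_2=\big[I(S;Y_2)-I(S;Y_1|W)\big]^+\tag{7}$$

is achievable without cooperation.

Put $r=r(\tau)$ and $p=P(1+ar^2)$. A phase of length zero is omitted.

*1) First phase.* The link operates during both phases, but carries only messages for the first. Hence $C'=C_G/(1-\tau)$. Causality is met by using many blocks and running the link one block ahead.

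In (6), take

$$j=0,\quad q=(1-2a)^+,\quad u=(a+q)(e^{2C'}-1),\quad w=p-u.$$

The hypothesis gives $u=o(P)$. The rates of this phase satisfy

$$R_1=\tfrac12\log\frac p{1+(1-2a)^+}+o(1),\qquad R_1+R_2=\tfrac12\log p+\chi(a)+C'+o(1).\tag{8}$$

*2) Powers in the second phase.* Take

$$u=0,\quad q=aP/\tau,\quad j=rq,\quad w=p/r-(1+r)q.$$

If $r<1$, then (4) gives $w=0$ and $j=p/(1+r)$. If $r=1$, then $w=p-2q\ge0$. In both cases $(1-\tau)p+\tau(w+j)=P$, and $q,j\to\infty$ uniformly in $\tau$.

Any excess power of order $o(P)$, such as that of $S$ in the first phase, is removed by scaling $q,j,w$ by $1-o(1)$. This changes the rates by $o(1)$.

It remains to achieve, in this phase,

$$R_1=\tfrac12\log^+a+\tfrac12\log^+\frac{\tau(1+a)}{2a}+o(1),\qquad R_1+R_2=\tfrac12\log\frac p{b(1+r)^2}+o(1).\tag{9}$$

For $a\le1$, this follows by substitution in (6).

*3) Lattice jamming for $a>1$.* Here $r<1$ and $w=0$. Let $f$ be the density of $G_a$ in $\mathbb R^k$, $k\ge2$. Consider lattices $\Lambda$ of covolume $v=e^{h(G_a)}$, with nearest-point map $Q$. Define

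$$\xi=E\log\frac{\sum_{z\in\Lambda}f(G_a+z)}{f(G_a)}=h(G_a)-h(G_a\bmod\Lambda)=H\big(Q(G_a)\,\big|\,G_a\bmod\Lambda\big).$$

Siegel's theorem [14] states that, for integrable $g\ge0$, the mean of $\sum_{z\in\Lambda\setminus0}g(z)$ over random lattices of covolume $v$ is $v^{-1}\int g$. By Jensen's inequality, some lattice therefore has

$$\xi\le E\log\big(1+e^{(|G_a|^2/a-k)/2}\big)\le\log2+\sqrt{k/2}.$$

Choose $S=Q(G_q)$, $X'=Q(G_j)$ and $W=G_{a-1}$ independently, and let $X=X'+W$. Reduction modulo $\Lambda$ gives

$$I(W;Y_1)\ge h(G_a\bmod\Lambda)-h(Z_1)=\tfrac k2\log a-\xi,\qquad H(S|Y_2)\le\xi.$$

Data processing gives $I(S;Y_1|W)\le H(S+X')-H(X')$.

Since each cell has volume $v$,

$$H(S)\ge\tfrac k2\log\frac qa,\qquad H(X')\ge\tfrac k2\log\frac ja.$$

For fixed $k$, the quantization errors are bounded. Adding a vector uniform on the Voronoi cell and using the Gaussian maximum entropy bound gives

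$$H(S+X')\le\tfrac k2\log\frac{q+j}a+o(1).$$

Hence (7) yields

$$R_2\ge\tfrac12\log\frac{qj}{a(q+j)}-\frac\xi k-o(1).$$

As $qj/(q+j)=p/(1+r)^2$, letting $k\to\infty$ sufficiently slowly proves (9).

Averaging (8) and (9) with weights $1-\tau$ and $\tau$ completes the proof. ∎

### B. A Dimension-Free Entropy Inequality

Let $W$ be finite-valued. Let $X,S\in\mathbb R^n$ have finite second moments, with $S$ independent of $(W,X)$. For $K\succ0$, define

$$h_1(K)=h(X+G_K|W),\quad h_2(K)=h(S+G_K),\quad h_+(K)=h(X+S+G_K|W).$$

For $i\in\{1,2,+\}$, put $I_i(K)=h_i(K)-h(G_K)\ge0$. Also define

$$A=h_+-h_2=I(X;X+S+G_K|W),\qquad B=h_+-h_1=I(S;X+S+G_K|W),$$

$$\Phi=A+B,\qquad I_Y=h(X+S+G_1)-h(G_1).$$

The functions $A$, $B$ and $\Phi$ are nonnegative and nonincreasing in $K$.

**Proposition 1.** *Let $P$ exceed a sufficiently large absolute constant, and let $p\ge P$ and $0<r\le1$. Put*

$$\epsilon=L^{-1/6},\qquad M=n+\Phi(1)+\frac{E|X|^2}P,\qquad\Gamma=\frac n2\log\frac pe+\frac{E|X|^2+r^2E|S|^2}{2p}.$$

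*Then*

$$I_Y-\Phi(1)+I_2(b)-I_2(1)\le\Gamma+n\chi(a)+\frac{2I_+(1)}L\log\frac\mu{1+r}+O(\epsilon M).\tag{10}$$

All implied constants in this subsection are absolute. Centering $X$ and $S$ changes no entropy and does not increase $\Gamma$ or $M$. They are therefore assumed to be centered.

*1) Preliminaries.* Let $\mathbf J_i(K)$ be the Fisher information matrix of the vector appearing in $h_i(K)$, computed given $W$ and then averaged. The following standard facts are used [15], [16].

- *De Bruijn's identity:* $\mathbf J_i$ is continuous, and $\mathrm dh_i=\frac12\operatorname{tr}(\mathbf J_i\,\mathrm dK)$.
- *Estimation:* $K-K\mathbf J_i(K)K$ is the minimum mean square error matrix. It is positive semidefinite and nondecreasing in $K$.
- *Data processing:* $\mathbf J_+(K)\preceq\mathbf J_1(K)$ and $\mathbf J_+(K)\preceq\mathbf J_2(K)$.
- *Stam's inequality:* $\mathbf J_+(K'+K'')\preceq\lambda^2\mathbf J_2(K')+\bar\lambda^2\mathbf J_1(K'')$ for $0\le\lambda\le1$.

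The number of spread directions is measured by $d_i(K)=n-\operatorname{tr}K\mathbf J_i(K)\in[0,n]$. For $0<s\le1$, the first three facts give

$$I_i(sK)-I_i(K)=\frac12\int_s^1d_i(tK)\frac{dt}t,\qquad d_i(sK)\le\frac{d_+(K)}s.\tag{11}$$

Since $I_+=I_1+B$, the Gaussian maximum entropy bound gives

$$I_+(t)\le\tfrac n2\log(1+P/t)+M\qquad(t\ge1).\tag{12}$$

For $0<\lambda<1$, define

$$\Psi_\lambda=\lambda A+\bar\lambda B,\qquad\delta_\lambda(K)=I_+(K)-\lambda I_2(\lambda K)-\bar\lambda I_1(\bar\lambda K).$$

By de Bruijn's identity and Stam's inequality, $\delta_\lambda$ is nonincreasing. It is nonnegative because $\delta_\lambda(tK)\to0$ as $t\to\infty$. By (11),

$$D_\lambda(K):=\Psi_\lambda(K)-\delta_\lambda(K)=\frac\lambda2\int_\lambda^1d_2(sK)\frac{ds}s+\frac{\bar\lambda}2\int_{\bar\lambda}^1d_1(sK)\frac{ds}s,\tag{13}$$

and $0\le D_\lambda\le d_+/2$. Consequently, for $K\preceq K'\preceq K''$,

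$$\Psi_\lambda(K)-\Psi_\lambda(K'')\ge\Psi_\lambda(K')-\Psi_\lambda(K'')\ge D_\lambda(K')-\tfrac12d_+(K'').\tag{14}$$

*2) The normalized Fisher matrix is usually close to a projection.* Put

$$\sigma(K)=K^{1/2}\mathbf J_+(K)K^{1/2},\qquad\omega(K)=\operatorname{tr}(\sigma-\sigma^2).$$

The eigenvalues of $\sigma$ lie in $[0,1]$.

**Lemma 1.** *Let $K(u)$, $u\ge0$, be a $C^1$ path with $K(0)\succeq\mathbf I$ and $\dot K\succeq\eta K$, where $\eta>0$. Then $\int\omega(K(u))\,du\le4\Phi(1)/\eta$.*

*Proof:* Define

$$e_1=\operatorname{tr}K[\mathbf J_1(K)+\mathbf J_2(K)-2\mathbf J_+(K)],$$

$$e_2=\operatorname{tr}K\big[\tfrac14\mathbf J_1(K/2)+\tfrac14\mathbf J_2(K/2)-\mathbf J_+(K)\big].$$

Both bracketed matrices are positive semidefinite. Hence $-\dot\Phi\ge\eta e_1/2$ and $-\dot\delta_{1/2}\ge\eta e_2/2$. Since $0\le2\delta_{1/2}\le\Phi$, it suffices to prove $\omega\le e_1+2e_2$.

A linear change of variables reduces this to $K=\mathbf I$. Write the noise as $Z=Z'+Z''$, with independent parts of covariance $\mathbf I/2$. Let

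$$\hat Z=E[Z\,|\,X+S+Z,W].$$

This is the negative of the score, so $E\hat Z\hat Z^T=E\hat ZZ^T=\sigma$.

By the tower property, $\hat Z$ is the conditional expectation, given $(X+S+Z,W)$, of each of

$$\hat Z_1=E[Z|X+Z,W],\qquad\hat Z_2=E[Z|S+Z],\qquad\hat Z_3=E[Z'|X+Z',W]+E[Z''|S+Z''].$$

By Pythagoras' theorem,

$$e_1=E|\hat Z-\hat Z_1|^2+E|\hat Z-\hat Z_2|^2,\qquad e_2=E|\hat Z-\hat Z_3|^2.$$

Let $f(Z)=E[\hat Z|Z]$. Given $Z$, the variables $S$ and $(X,W)$ are independent. Moreover, $\hat Z_1$ does not involve $S$, and $\hat Z_2$ does not involve $(X,W)$. The Efron–Stein inequality therefore gives $E|\hat Z-f(Z)|^2\le e_1$.

Conditioning $\hat Z-\hat Z_3$ on $(Z',Z'')$ shows that $f(Z)$ is within squared distance $e_2$ of a function of the form $f_1(Z')+f_2(Z'')$. Expand $f=\sum_{k\ge1}f^{(k)}$ by Hermite degree. Its projection onto such functions is $E[f|Z']+E[f|Z'']$, which has squared norm $\sum_k2^{1-k}\|f^{(k)}\|^2$. Thus $\|f-f^{(1)}\|^2\le2e_2$.

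Finally, $f^{(1)}=\sigma Z$, and so

$$\omega=E|\hat Z-\sigma Z|^2=E|\hat Z-f(Z)|^2+\|f-f^{(1)}\|^2\le e_1+2e_2.\qquad∎$$

*3) Averaging along a path.*

**Lemma 2.** *Let $K(u)$, $0\le u\le\ell$, be piecewise $C^1$, with $K(0)\succeq\mathbf I$ and $0\preceq\dot K\preceq K$. Then*

$$\int_0^\ell D_\lambda(K(u))\,du\ge H_b(\lambda)\big[I_+(K(0))-I_+(K(\ell))\big]-M.$$

*Proof:* Let $i\in\{1,2\}$ and $0<s\le1$. De Bruijn's identity gives

$$-\frac d{du}I_i(sK(u))\le\tfrac12d_i(sK(u)).$$

At the endpoints,

$$I_i(sK(0))\ge I_+(K(0))-\Phi(1),\qquad I_i(sK(\ell))\le I_+(K(\ell))+\tfrac n2\log\tfrac1s.$$

Hence

$$\int_0^\ell d_i(sK(u))\,du\ge2\big[I_+(K(0))-I_+(K(\ell))-\Phi(1)\big]-n\log\tfrac1s.$$

Integrate against the weights in (13), whose total mass is $H_b(\lambda)/2$. The last term contributes $\frac n4(\lambda\log^2\lambda+\bar\lambda\log^2\bar\lambda)\le n$ in absolute value. ∎

*4) The levels below $T$.*

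**Lemma 3.** *For $T\ge2$,*

$$\Phi(T)-\Phi(1)+I_2(b)-I_2(1)\le n\chi(a)+d_+(T)\log\mu+6\omega(T).$$

*Proof:* The left side equals $\frac n2\log\frac1b-\frac12\mathcal B$, where

$$\mathcal B=\int_b^T\operatorname{tr}\mathbf J_2(t)\,dt+\int_1^T\operatorname{tr}\mathbf J_1(t)\,dt-2\int_1^T\operatorname{tr}\mathbf J_+(t)\,dt.$$

Let $m$ be the number of eigenvalues of $\sigma(T)$ that are at least $\frac12$. Let $\|\cdot\|_m$ denote the sum of the $m$ largest eigenvalues. This functional is monotone and subadditive. The choice of $m$ gives

$$e_0:=m-\|\sigma(T)\|_m\le2\omega(T),\qquad m\ge n-d_+(T)-2\omega(T).\tag{15}$$

Each ordered eigenvalue of $\mathbf J_1(t)$ or $\mathbf J_2(t)$ is at least the corresponding eigenvalue of $\mathbf J_+(t)$. The $n-m$ smallest eigenvalues thus make a nonnegative contribution to $\mathcal B$. So $\mathcal B$ does not increase when every trace is replaced by $\|\cdot\|_m$.

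Put $\nu=\min\{a,\frac12\}$. Stam's inequality gives

$$4\|\mathbf J_+(1+2u)\|_m\le\|\mathbf J_2(\nu+u)\|_m+\|\mathbf J_1(1-\nu+u)\|_m.$$

Integrate over $0\le u\le(T-1)/2$. With $T_2=\nu+(T-1)/2$ and $T_1=T-T_2$, this yields

$$\mathcal B\ge\sum_{i=1}^2\int_{T_i}^T\|\mathbf J_i(t)\|_m\,dt-\int_\nu^b\|\mathbf J_2(t)\|_m\,dt-\int_{1-\nu}^1\|\mathbf J_1(t)\|_m\,dt.$$

The last two integrands are at most $m/t$. For $t\le T$, monotonicity of the error matrix gives

$$t\mathbf J_+(t)\succeq\mathbf I-\frac Tt(\mathbf I-\sigma(T)),$$

and hence $\|\mathbf J_i(t)\|_m\ge m/t-Te_0/t^2$. Since $T_1\ge T/2$, $T_2\ge T/4$ and $T_1T_2\le T^2/4$,

$$\mathcal B\ge m\log\frac{4\nu(1-\nu)}b-4e_0=2m\log\mu-4e_0.$$

The lemma follows from (15), $0\le\log\mu<1$, and $\frac12\log\frac1b=\chi(a)+\log\mu$. ∎

*5) The levels above $T$.* For the rest of this subsection, put

$$\lambda=\frac1{1+r},\qquad c=\frac{1+r}2H_b(\lambda),\qquad g=c-\log(1+r)=\frac12\Big[r\log\frac1r-(1-r)\log(1+r)\Big].$$

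Here $g\ge0$, since $r\log\frac1r\ge r(1-r)\ge(1-r)\log(1+r)$. In particular,

$$\beta:=\frac{2\log(1+r)}{H_b(\lambda)}\le2.$$

Let $t_0=\epsilon P$ and $T_{\max}=t_0e^{-\epsilon L}$.

**Lemma 4.** *For $2\le T\le T_{\max}$,*

$$I_Y-\Phi(T)\le\Gamma-\beta D_\lambda(T)+O(\epsilon M).$$

*Proof: Step 1 (adding noise along the spread directions).* With $\eta=\epsilon^4$, take a solution of

$$\dot K=K^{1/2}\big[(1+\eta)\mathbf I-\sigma(K)\big]K^{1/2},\qquad K(0)=T\mathbf I.$$

A solution exists for all positive times by Peano's theorem, because the field is continuous and lies between $\eta K$ and $2K$. Stop at the first time $u^*$ at which $d_+(K)\le\epsilon n$, and call the resulting matrix $K^*$.

Before that time,

$$-2\dot I_+\ge\operatorname{tr}(\mathbf I-\sigma)^2\ge d_+^2/n\ge\epsilon^2n.$$

By (12), $u^*$ is finite and $nu^*=O(LM/\epsilon^2)$. Also, $2\dot h_+=\eta\operatorname{tr}\sigma+\omega$. Lemma 1 and $L=\epsilon^{-6}$ give

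$$h_+(K^*)-h_+(T)\le\tfrac12\eta nu^*+2\Phi(1)/\eta=O(\epsilon^2LM).\tag{16}$$

*Step 2 (counting the large eigenvalues).* Let $\mathcal E$ be the span of the eigenvectors of $K^*$ with eigenvalues above $t_0$, and let $k=\dim\mathcal E$. Put $\ell=\log(t_0/T)\ge\epsilon L$.

For $0\le u\le\ell$, obtain $\tilde K(u)$ from $K^*$ by capping each eigenvalue at $e^uT$. This path starts at $T\mathbf I$, stays below $K^*$, and satisfies the hypotheses of Lemma 2. Since $\log\det(\tilde K(\ell)/T)\ge k\ell$, (16) implies

$$I_+(T)-I_+(\tilde K(\ell))\ge k\ell/2-O(\epsilon^2LM).$$

By Lemma 2, some $K'$ on this path has $D_\lambda(K')\ge\frac k2H_b(\lambda)-O(\epsilon M)$.

Define $\Delta=(1+r)[\Psi_\lambda(T)-\Psi_\lambda(K^*)]$. Apply (14) once with this $K'$ and once with $K'=T\mathbf I$ to get

$$\Delta\ge ck-O(\epsilon M),\qquad\Delta\ge(1+r)D_\lambda(T)-\epsilon n.$$

Combining these with weights $g/c$ and $\log(1+r)/c$ gives

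$$\Delta\ge gk+\beta D_\lambda(T)-O(\epsilon M).\tag{17}$$

*Step 3 (bounding the output entropy).* Let $\tilde X=X+G_{t_0}$ and $\tilde Y=\tilde X+S$. The subscripts $\mathcal E$ and $\perp$ denote projections onto $\mathcal E$ and its orthogonal complement. As $S$ is independent of $W$, conditioning on $W$ cannot decrease the information about $S$ in any observation. Therefore,

$$h(\tilde Y)=h(\tilde X)+I(S;\tilde Y)\le h(\tilde X_{\mathcal E})+h(\tilde X_\perp)+B(T).\tag{18}$$

On $\mathcal E^\perp$, all eigenvalues of $K^*$ are at most $t_0$. Thus $\tilde Y_\perp$ is a degraded version of $X+S+G_{K^*}$, and

$$h(\tilde Y)\le h(\tilde Y_{\mathcal E})+h(\tilde Y_\perp)\le h(\tilde Y_{\mathcal E})+h(\tilde X_\perp)+B(K^*).\tag{19}$$

Add (18) and (19) with weights $1-r$ and $r$. For any $m$-dimensional vector $U$ and any $v>0$,

$$h(U)\le\frac m2\log(2\pi v)+\frac{E|U|^2}{2v}.$$

Apply this with $v=p$ to $\tilde X_\perp$, with $v=p/(1+r)$ to $\tilde X_{\mathcal E}$, and with $v=p/r$ to $\tilde Y_{\mathcal E}$. The quadratic terms sum to at most $(E|X|^2+nt_0+r^2E|S|^2)/(2p)$. The logarithmic terms sum to $\frac n2\log(2\pi p)+gk$. Hence

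$$I_Y\le h(\tilde Y)-h(G_1)\le\Gamma+\tfrac12\epsilon n+gk+(1-r)B(T)+rB(K^*).$$

Subtracting $\Phi(T)$ and using $A(K^*)\ge0$ gives

$$I_Y-\Phi(T)\le\Gamma+\tfrac12\epsilon n+gk-\Delta.$$

The lemma now follows from (17). ∎

*6) Proof of Proposition 1.* By Lemmas 3 and 4, for every $T\in[2,T_{\max}]$ the left side of (10) is at most

$$\Gamma+n\chi(a)+d_+(T)\log\mu-\beta D_\lambda(T)+6\omega(T)+O(\epsilon M).$$

Average over $\log T$ uniform on $[\log2,\log T_{\max}]$, an interval of length $(1-O(\epsilon))L$. Put $\bar d=2I_+(1)/L$. By (11) and (12),

$$\bar d=O(M),\qquad I_+(2)-I_+(T_{\max})=I_+(1)-O(\epsilon LM).$$

The three terms that depend on $T$ are bounded as follows.

- By (11), the average of $d_+$ is at most $\bar d+O(\epsilon M)$.
- By Lemma 2, the average of $\beta D_\lambda$ is at least $\bar d\log(1+r)-O(\epsilon M)$.
- By Lemma 1 with $\eta=1$, the average of $\omega$ is $O(M/L)$.

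Substitution proves (10). ∎

### C. Proof of Theorem 2

Consider a sequence of codes achieving $(R_1,R_2)$. Given $V$, the pairs $(W_1,X)$ and $(W_2,S)$ are independent. Define the quantities of Appendix B with $W=W_1$, conditionally on each value of $V$, and average them over $V$. Inequality (10) is linear in these quantities, so it also holds for the averages.

Since $W_1$ is independent of $V$, Fano's inequality gives

$$nR_1=I(W_1;Y_1|V)+o(n)=I_Y-I_+(1)+o(n).\tag{20}$$

Only the marginal channels affect reliability and secrecy. Let $Y'=S+G_b$, and couple the noises so that $Y_2=Y'+G_{a-b}$ and $Y_1=Y'+X+G_{1-b}$. Secrecy and the decodability of $W_1$ imply $I(W_2;Y_1,W_1)=o(n)$. Hence

$$\begin{aligned}nR_2&\le H(V)+H(W_2|Y_1,W_1,V)+o(n)\\&\overset{(a)}\le nC_G+I(S;Y'|Y_1,W_1,V)+o(n)\\&\overset{(b)}=nC_G+I_2(b)-B(1)+o(n).\end{aligned}\tag{21}$$

Here, (a) uses Fano's inequality and the Markov chain $W_2\to(S,Y_1,W_1,V)\to Y'$. Step (b) uses the chain rule and $I(S;Y',Y_1|W_1,V)=I(S;Y'|V)$.

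Adding (20) and (21) gives

$$n(R_1+R_2-C_G)\le I_Y-\Phi(1)+I_2(b)-I_2(1)+o(n).\tag{22}$$

As $F\ge-\log2$, it may be assumed that $R_1+R_2-C_G\ge L/2-\log2$. Conditional independence and Jensen's inequality give $I_Y\le\frac n2\log(1+P+aP)$. Also, $I_2(b)-I_2(1)\le\frac n2\log\frac1b$.

Thus (22) forces $\Phi(1)=O_a(n)$ and $I_Y=nL/2+O_a(n)$. Together with (20), this yields

$$M=O_a(n),\qquad\frac{2I_+(1)}{nL}=\Big(1-\frac{2R_1}L\Big)^++O_a(1/L).\tag{23}$$

Choose $p=P(1+ar^2)$, so that $\Gamma\le\frac n2\log p$. Substitute (10) and (23) into (22), let $n\to\infty$, and take the infimum over $r\in(0,1]$. This proves the theorem. ∎

### D. Proofs of Theorem 3, Corollary 1 and Theorem 4

*1) Theorem 3.* Theorem 1 applies to every fixed $\tau<1-\gamma$. Continuity of $F$ then gives the lower bound.

In particular, a pair attaining $C_{\rm sum}$ has $R_1+R_2\ge L/2+C_G-O(1)$. Since $R_2\le\frac12\log(1+P)$, it has $R_1\ge C_G-O(1)$. Hence $(1-2R_1/L)^+\le1-\gamma+o(1)$. Theorem 2 and the concavity of $F$ give the upper bound. ∎

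*2) Corollary 1.* Every choice of parameters in (6) has $w+j\le P$ and $q\le aP$. Its sum rate is at most

$$C_G+\tfrac12\log(1+P+q)+\tfrac12\log\frac{(a+q)(1+j)}{a(1+j+q)^2}.\tag{24}$$

The last term is at most $\chi(a)$. For $a\le\frac12$, this follows from

$$(1+j+q)^2\ge4(a+q)(1-a+j)\ge4(a+q)(1-a)(1+j).$$

For $a\ge\frac12$, it follows from $(1+2q)(1+j)\le(1+j+q)^2$.

Along a subsequence on which $q$ is bounded, (24) is therefore at most $L/2+C_G+\chi(a)+o(1)$. Along one on which $q\to\infty$, it is at most $L/2+C_G+\frac12\log\frac{1+a}{4a}+o(1)$, and $\frac12\log\frac{1+a}{4a}\le\chi(a)$.

The constant $\chi(a)$ is attained by (8) with $\tau=0$, and convex closure does not increase the largest sum rate. Comparison with (1) and (5) gives both formulas.

Finally, differentiation shows that $a(\mu-1)^2$ is largest at $a=(15-\sqrt{33})/32$, where it is below 0.1362. This corresponds to less than 0.093 bit. ∎

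*3) Theorem 4.* The converse is Theorem 2. For achievability, $\rho_P(0)=L/2-O(1)$ and $\rho_P(1)=O(1)$. By continuity, there are $\tau_\pm$ with $\rho_P(\tau_\pm)=R_1\pm1$.

Both satisfy $(1-\tau_\pm)L/2=R_1+O(1)$, so Theorem 1 applies to both. As $F$ is Lipschitz, both resulting pairs have sum rate $L/2+C_G+F(1-2R_1/L)+o(1)$. Time sharing between them gives first coordinate exactly $R_1$. ∎

### E. Proof of Theorem 5

By passing to subsequences, it suffices to match the inner and outer bounds when $x=L/2-R_1$ and $R_1$ both converge in $[0,\infty]$. Below, $n\to\infty$ is taken before $P\to\infty$.

Suppose first that the distance from $R_1$ to $[\rho_P(1),\rho_P(0)]$ tends to zero. Then the last three terms of $\mathcal G_P$ tend to zero, and Theorems 1 and 2 give the result. Three cases remain.

*1) When $x\to x_0<\infty$ and $\lambda:=1-(1-a)e^{-2x_0}<\frac12$.* Here $a\le\lambda$ and $\mathcal G_P\to\frac12\log(\lambda/a)$. This is achieved by (6) with $w=P$, $j=u=0$ and $q=e^{2x_0}-1$.

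For the converse, (20) gives $I_+(1)=O(n)$. By (11), some $T\in[1,\sqrt P]$ has $d_+(T)=O(n/L)$. By Stam's inequality, the function

$$\varphi(u)=h_+(1+u)-\lambda h_2(a+\lambda u)-\bar\lambda h_1(1-a+\bar\lambda u)$$

is nonincreasing.

At $u=T-1$, write the arguments of $h_2$ and $h_1$ as $sT$ and $(1-s)T$, where $a\le s\le\frac12$. By (11),

$$\begin{aligned}\varphi(0)\ge\varphi(T-1)&\ge\Psi_\lambda(T)-\tfrac n2\big[\lambda\log s+\bar\lambda\log(1-s)\big]-O(n/L)\\&\ge\bar\lambda B(T)+\tfrac n2H_b(\lambda)-O(n/L).\end{aligned}$$

Since $\bar\lambda I_1(1-a)\ge\lambda I_1(1)$ and $\bar\lambda=(1-a)e^{-2x_0}$, it follows that

$$I_+(1)-\lambda I_2(a)-\lambda I_1(1)\ge\bar\lambda B(T)+n\bar\lambda x_0-\frac{n\lambda}2\log\frac\lambda a-O(n/L).\tag{25}$$

By (20) and (21), $n(\bar\lambda R_1+\lambda R_2)$ is at most $\bar\lambda I_Y$ minus the left side of (25), up to $o(n)$. As in (18), $I_Y\le\frac n2\log(P+T)+B(T)$. Therefore,

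$$\bar\lambda R_1+\lambda R_2\le\bar\lambda(L/2-x_0)+\frac\lambda2\log\frac\lambda a+o(1),$$

which is the required bound on $R_2$.

*2) When $a<1$, $R_1\to\rho<\infty$ and $\lambda:=ae^{2\rho}/(1+a)<\frac12$.* Here $F(1)=\frac12\log\frac{1+a}{4a}$, so $\mathcal G_P=\frac12\log(\bar\lambda P)+o(1)$. This is achieved by (6) with $u=0$, $q=aP$, $j=aP\bar\lambda/\lambda\le P$ and $w=P-j$.

For the converse, it may be assumed that $R_2\ge\frac12\log(\bar\lambda P)$. Then (23) holds. For all $T\ge1$, one has $\Psi_\lambda(1)\ge D_\lambda(T)$. Lemma 2 on the path $e^u\mathbf I$, $0\le u\le L$, together with (12) and (23), therefore gives

$$\Psi_\lambda(1)\ge\tfrac n2\big(H_b(\lambda)-o(1)\big).$$

At noise level 1, the definitions give the identity

$$\bar\lambda(I_1+I_2-I_+)=\lambda I_++(1-2\lambda)I_2-\Psi_\lambda.$$

The power constraint gives $I_2\le\frac n2\log(1+aP)$, and (20) gives $I_+\le\frac n2[\log(aP/\lambda)+o(1)]$. Hence

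$$I_1+I_2-I_+\le\tfrac n2\big[\log(a\bar\lambda P)+o(1)\big].$$

Since $I_2(a)\le I_2(1)+\frac n2\log\frac1a$, (21) yields $R_2\le\frac12\log(\bar\lambda P)+o(1)$.

*3) When $a>1$ and $R_1\to\rho<\frac12\log a$.* Here $F(1)=\frac12\log\frac a{1+a}$, so $\mathcal G_P=\frac12\log\frac P{1+a}+o(1)$. Theorem 1 with $\tau=1$ achieves this value of $R_2$, with a larger $R_1$.

For the converse, take $Z_1,Z_2$ independent and put $\theta=a/(1+a)$. The usual Sato-type argument [2], [5] gives

$$nR_2\le I(X,S;Y_2|Y_1)+o(n)\le h(Y_2-\theta Y_1)-h(G_a)+o(n).$$

As $X$ and $S$ are independent, the variance of $Y_2-\theta Y_1$ per coordinate is at most $aP/(1+a)+a+1$. Hence $R_2\le\frac12\log\frac P{1+a}+o(1)$, which completes the proof. ∎
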